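# The Score Function Estimator Is Optimal for Discrete Stochastic Computation Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backpropagation differentiates a smooth computation at a constant multiple of its cost. For a stochastic computation graph with $n$ discrete random choices, the general-purpose method is the score function estimator, and its overhead is a factor of $n$. Much work has tried to remove this factor by looking inside the graph. We prove that it cannot be removed in general. For graphs with $T$ nodes that are fully specified in memory, estimating the gradient to accuracy $\varepsilon$ takes time $\Theta(nT/\varepsilon^2)$. The score function estimator is therefore optimal up to a constant factor among all algorithms, biased or not. The proof rests on a general compilation theorem: every discrete graph can be rewritten, with at most five times as many nodes, so that reading it is no more useful than sampling from it. Up to logarithms, the bound survives arbitrary backward rules at each node. It also holds for circuit size relative to a random oracle, so the Baur–Strassen theorem has no analogue in that setting. For ordinary Boolean circuits, a cheap gradient estimator would speed up the computation of discrete logarithms by a polynomial factor.

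## 1 Introduction

Gradient-based learning relies on the *cheap gradient principle*: all partial derivatives of a smooth computation can be obtained for a constant multiple of the cost of its value (Baur and Strassen, 1983; Griewank and Walther, 2008). A method that only evaluates the function pays a factor $n$ for $n$ inputs. Backpropagation avoids this factor by using the internal structure of the computation.

Schulman, Heess, Weber and Abbeel (2015) extended automatic differentiation to graphs with random nodes. Their estimator is unbiased and needs one backward pass. At a discrete node, however, it uses only the sampled downstream cost, and they point out that the variance of such terms often grows linearly with the number of sampled variables. For a graph with $T$ nodes and $n$ binary choices, the expected cost can be estimated to accuracy $\varepsilon$ in time $O(T/\varepsilon^2)$, whereas their estimator needs $O(nT/\varepsilon^2)$ for the gradient.

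Relaxations, control variates, critics, couplings and program transformations have all been proposed to close this gap (see Section 6). They raise a common question: *does some estimator restore the cheap gradient principle for all discrete graphs?* Lower bounds for black-box optimization do not settle it. They apply equally to smooth functions, where backpropagation beats them by opening the box.

We answer the question in the negative. Our contributions are the following.

- We give a compiler that preserves the behavior of a discrete graph but makes $Q$ reads of its description no more useful than $Q/T$ samples. Black-box lower bounds thereby become lower bounds on the running time of algorithms that have the graph.
- We deduce that gradient estimation takes time $\Theta(nT/\varepsilon^2)$, with no unproved assumptions. We also obtain the optimal tradeoff between variance and cost, a limit on biased estimators, and a tight bound for optimization.
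- We extend the lower bound to estimators with arbitrary per-node rules, and to circuit size relative to a random oracle.
- For ordinary Boolean circuits of size $N$, we show that time $N^{5/4-o(1)}$ is needed unless batches of short discrete logarithms can be computed faster than is currently known.

The practical message is that an estimator with a better guarantee than the score function estimator must assume something about the graph. Access to the graph is not enough, even when the cost is exactly linear in the random choices.

## 2 Preliminaries

Throughout, $n$ exceeds an absolute constant, and norms are Euclidean unless marked otherwise.

### 2.1 Gradient Estimators for a Layer of Binary Variables

Let $x_1,\dots,x_n\in\{-1,1\}$ be independent *actions* with $\mathbb E x_i=\theta_i$. They feed a possibly random computation that returns a cost $c\in[-1,1]$. Write

$$\bar c(x)=\mathbb E[c\mid x],\qquad J(\theta)=\mathbb E_\theta[c],\qquad g=\nabla J(0)=\mathbb E_0[\bar c(x)\,x].$$

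At $\theta=0$ the actions are fair coins, so rare actions play no part in our bounds. The coordinates of $x$ are then orthonormal, and Bessel's inequality gives

$$\|\mathbb E_0[f(x)\,x]\|^2\le \mathbb E_0[f(x)^2]\quad\text{for every } f. \tag{1}$$

In particular, $\|g\|\le1$. We call an output $\hat g$ *$\varepsilon$-accurate* if $\|\hat g-g\|\le\varepsilon$. There are three standard ways to produce one.

- The *score function* (SF) estimator, or REINFORCE (Williams, 1992), returns $c\,x$. Its total variance is at most $n$. The average of $\lceil 3n/\varepsilon^2\rceil$ copies is $\varepsilon$-accurate with probability at least $2/3$.
- The *local expectation* estimator (Titsias and Lázaro-Gredilla, 2015) flips each action in turn. It is exact for a deterministic linear cost, but it uses $n+1$ evaluations.
- A *relaxation* backpropagates through a smooth stand-in for the computation. It is cheap but generally biased.

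### 2.2 Discrete Graphs and Table Graphs

**Definition 1 (Discrete Graph).** A discrete graph is a directed acyclic graph whose nodes take values in a finite alphabet $\mathcal A\subset[-1,1]$ containing $\pm1$. The first $n$ nodes are the actions. Every other node has at most two parents and an arbitrary conditional distribution given them. The last node, which is not an action, is the cost.

**Definition 2 (Table Graph).** A table graph has three kinds of nodes: the $n$ actions, one uniformly random seed $u$, and deterministic nodes with at most three parents. Each deterministic node is given by a lookup table, and the last one is the cost. The *size* $M$ is the total number of table entries. Values occupy words of $O(\log M)$ bits.

The underlying directed graph is called the *wiring*, and it is always known to the estimator. A table graph with $T$ nodes can be sampled in $O(T)$ word operations. We distinguish three kinds of access.

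1. A *rollout* chooses $x$ and receives an independent sample of $c$ given $x$.
2. A *read* receives one table entry of the estimator's choice.
3. A *local query* chooses a node and an arbitrary function of that node's entire table, and receives its one-word value.

An algorithm that has the graph in memory spends at least one step on each read. Local queries are stronger. They cover any adjoint, inverse or precomputed rule that a differentiation system could attach to an individual primitive. In our lower bounds on reads and local queries, all other computation is free.

### 2.3 Simple Examples

For $\sigma\in\{-1,1\}^n$, a chain of $n$ additions computes $y=\langle\sigma,x\rangle/n$. We use three costs built from $y$, with $0<\gamma\le1$ and $\operatorname{sign}(0)=0$:

- **(E1)** $c=\pm1$, with conditional mean $\gamma\operatorname{sign}(y)$.
- **(E2)** $c=y$.
- **(E3)** $c=\pm1$, with conditional mean $\gamma y$.

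Each is a discrete graph with at most $2n+1$ nodes, and its alphabet is the set of multiples of $1/n$ in $[-1,1]$. As written, each is easy to differentiate, since $\sigma$ can be read off the additions. We will see that other implementations of the same costs are hard.

## 3 Main Results on Discrete Stochastic Computation Graphs

### 3.1 Reading Versus Sampling

**Theorem 1.** *Fix a wiring with $n$ actions and $T$ nodes, an alphabet $\mathcal A$, an integer $Q\ge1$ and $\delta\in(0,1)$. Algorithm 1 turns any discrete graph $G$ with this wiring and alphabet into a random table graph $\tilde G$. The graph $\tilde G$ has at most $5T$ nodes and size $\operatorname{poly}(T,|\mathcal A|,Q,1/\delta)$, and its wiring and table dimensions do not depend on $G$. Moreover:*

*(a) With probability at least $1-\delta$, $|\bar c_{\tilde G}(x)-\bar c_G(x)|\le\delta$ for all $x$. If the only random nodes of $G$ are the actions, the two costs are identical.*

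*(b) For every algorithm that makes at most $Q$ reads of $\tilde G$, there is a simulator that makes at most $Q/T$ rollouts of $G$ and whose output is within total variation distance $\delta$ of the algorithm's. The simulator does not depend on $G$.*

**Proof:** See Appendix A.

In (b), the algorithm's output distribution includes the randomness of the compiler. The theorem does not restrict what the algorithm is trying to compute.

### 3.2 Gradient Estimators

Set $\kappa=10^{-5}$.

**Theorem 2.** *Let $T\ge15n$ and $0<\varepsilon\le1/7$. There is a distribution on table graphs, with a common wiring, at most $T$ nodes and size $\operatorname{poly}(T/\varepsilon)$, on which every algorithm that makes at most*

$$\kappa\,\frac{nT}{\varepsilon^2}$$

*reads is $\varepsilon$-accurate with probability at most $1/3$.*

**Proof:** See Appendix A.

The SF estimator succeeds in time $O(nT/\varepsilon^2)$, so it is optimal in $n$, $T$ and $\varepsilon$ simultaneously. For $T=15n$ and constant $\varepsilon$, a graph that can be sampled in linear time needs quadratic time to differentiate.

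Backpropagation is supplied with a derivative rule for each primitive, and one might hope that suitable rules would help here too. They help by at most a logarithmic factor.

**Theorem 3.** *Let $T\ge15n$ and $0<\varepsilon\le1/14$. There is a class of table graphs with $O(T\log(T/\varepsilon))$ nodes and size $\operatorname{poly}(T/\varepsilon)$ on which any algorithm that is $\varepsilon$-accurate with probability $2/3$ needs $\Omega(nT/\varepsilon^2)$ local queries in the worst case.*

**Proof:** See Appendix A.

### 3.3 Circuits

In the results above, the tables are too large to be read in full. We now turn to graphs whose description is about as long as their running time.

The Baur–Strassen theorem compares the size of a circuit with the size of the best circuit for its gradient. An unconditional separation for ordinary Boolean circuits would give a superlinear circuit lower bound for a problem solvable in randomized polynomial time, and no such bound is known. We prove a nearly tight separation relative to a random oracle, and a smaller, conditional separation without one.

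Let $H:\{0,1\}^*\to\{0,1\}$ be a uniformly random function. An *oracle circuit* is a Boolean circuit that may contain gates for $H$. Its size is its number of wires. The cost may depend on a side input $d$, and we write $g(d)$ for the corresponding gradient.

**Theorem 4.** *There is a constant $C$ such that, for $0<\varepsilon\le1/7$ and every integer $L\ge(n/\varepsilon)^C$, some oracle circuit $c(d,x,u)\in[-1,1]$ of size at most $N=CnL\log^2L$ has the following property with probability at least $1-2^{-L}$ over $H$. Every randomized oracle circuit that, for each $d$, is $\varepsilon$-accurate for $g(d)$ with probability $2/3$ has size*

$$\Omega\!\left(\frac{nN}{\varepsilon^2\log^2N}\right).$$

**Proof:** See Appendix A.

The SF estimator gives a circuit of size $O(nN/\varepsilon^2)$. The competing circuit in Theorem 4 may depend arbitrarily on $c$ and $H$, so the theorem allows unlimited preprocessing.

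For the result without an oracle, let $\mathbb G_n=\langle\omega\rangle$ be groups of prime order $p>n^4$ whose elements have unique encodings of $n^{o(1)}$ bits. Suppose that $\omega$ and circuits for multiplication and inversion can be constructed in time $n^{o(1)}$. Elliptic curve groups are the intended example.

**Theorem 5.** *Let $\alpha\ge0$. Suppose that a randomized algorithm, given any ordinary Boolean circuit $c:\{-1,1\}^n\to[-1,1]$ of size $N\ge n$, is $\frac1{400}$-accurate with probability $2/3$ in time $O(N^{1+\alpha})$. Then any integers $a_1,\dots,a_n\in[0,n^{3/2}]$ can be recovered from $\omega^{a_1},\dots,\omega^{a_n}$, with probability $2/3$, in time $n^{1+\alpha+o(1)}$.*

**Proof:** See Appendix B.

For general elliptic curves, the best known methods for this task use about $n^{5/4}$ group operations (Kuhn and Struik, 2001; Bernstein and Lange, 2012). Appendix B recalls why no generic method does better. If time $n^{5/4-o(1)}$ is necessary in even one such family of groups, then $\alpha\ge1/4$.

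## 4 Variance Reduction

Unbiased estimators are usually compared by the product of their cost and their variance. For the SF estimator, this product is $O(nT)$. In this section, $T\ge15n$.

**Corollary 1.** *Suppose that, on every table graph with $n$ actions and at most $T$ nodes, an estimator is unbiased, makes at most $R$ reads in expectation, and has total variance at most $V$. Then $RV\ge\kappa nT/16$.*

Allowing bias does not help, even if we only ask for a useful direction.

**Corollary 2.** *For each integer $k\ge1$, there is a distribution on table graphs with at most $T$ nodes and size $\operatorname{poly}(kT)$, each with cost exactly $\langle\sigma,x\rangle/n$ for some $\sigma\in\{-1,1\}^n$, on which any nonzero output $\hat g$ computed with $kT$ reads satisfies*

$$\mathbb E\,\frac{\langle\hat g,g\rangle}{\|\hat g\|\,\|g\|}\le\sqrt{\frac{12k\ln(n+1)}{n}}+\frac2n .$$

On these graphs, $n+1$ evaluations give the gradient exactly. Every method that costs $o(n/\log n)$ evaluations has vanishing expected alignment with it.

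Nor can an optimizer avoid the cost by sharing work between steps, or by dispensing with gradients.

**Corollary 3.** *Let $0<\varepsilon\le1/4$. Consider the table graphs with at most $T$ nodes for which $\bar c$ is uniformly within $\varepsilon/(20n)$ of an affine function. Finding $\hat\theta\in[-1,1]^n$ with $\mathbb EJ(\hat\theta)\le\min J+\varepsilon$ takes $\Theta(n^2T/\varepsilon^2)$ reads in the worst case. One sign step with an averaged SF estimator attains this bound.*

**Proofs:** See Appendix A.

## 5 Algorithms

The compiled graph works in three stages.

1. It hashes the seed and the actions to a *session* $s$.
2. It retraces the hash backward and attaches the session to each action.
3. It runs the original graph on values that carry the session, and it refuses to combine values from different sessions.

Every intermediate value is replaced by a random name. Changing one action almost always changes the session, so none of the work in the third stage can be reused.

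> **Algorithm 1: Compile a Discrete Graph**
>
> **Padding.** Let $v_1,\dots,v_T$ be the nodes in topological order, with $v_i=x_i$ for $i\le n$. Append copies $v_j=v_{j-1}$ for $T<j\le2T$. Give each non-action node exactly two parents, by repeating a parent or adding ignored ones.
>
> **Randomness.** Let $W$ be the least power of two with $W\ge Q+2Q^2/\delta$ and $W\ge2\delta^{-2}\ln(2^{n+1}/\delta)$. Independently draw:
> - a uniform permutation $\pi_{i,b}$ of $[W]=\{1,\dots,W\}$, for each $i\le n$ and $b=\pm1$;
> - a function $\phi_{j,s}:\mathcal A^2\to\mathcal A$, for each $j>n$ and $s\in[W]$, whose entries are independent samples from the conditional distributions of $v_j$.
>
> **States.** Let $\mathcal S$ consist of the following symbols, for $h,s\in[W]$ and $a\in\mathcal A$:
> $$\mathsf F(i,h)\ \ (0\le i\le n),\qquad \mathsf B(i,h,s)\ \ (0\le i<n),\qquad \mathsf V(j,s,a)\ \ (1\le j\le2T).$$
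> Read $\mathsf B(n,s,s)$ as $\mathsf F(n,s)$, and leave $\mathsf B(n,h,s)$ undefined for $h\ne s$.
>
> **Nodes.** Create the actions, a seed $u$ uniform on $[W]$, and the following nodes. Here $1\le i\le n<j\le2T$, the parents of $v_j$ are $v_k$ and $v_l$, and $\mathrm{back}_{n+1}$ means $\mathrm{fwd}_n$.
>
> | Node | Parents | Rule |
> |---|---|---|
> | $\mathrm{fwd}_0$ | $u$ | $u\mapsto\mathsf F(0,u)$ |
> | $\mathrm{fwd}_i$ | $\mathrm{fwd}_{i-1},\,x_i$ | $(\mathsf F(i-1,h),b)\mapsto\mathsf F(i,\pi_{i,b}(h))$ |
> | $\mathrm{back}_i$ | $\mathrm{back}_{i+1},\,\mathrm{fwd}_{i-1},\,x_i$ | $(\mathsf B(i,\pi_{i,b}(h),s),\mathsf F(i-1,h),b)\mapsto\mathsf B(i-1,h,s)$ |
> | $\mathrm{val}_i$ | as for $\mathrm{back}_i$ | the same arguments $\mapsto\mathsf V(i,s,b)$ |
> | $\mathrm{val}_j$ | $\mathrm{val}_k,\,\mathrm{val}_l$ | $(\mathsf V(k,s,a),\mathsf V(l,s,a'))\mapsto\mathsf V(j,s,\phi_{j,s}(a,a'))$ |
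> | $\mathrm{out}$ | $\mathrm{val}_{2T}$ | $\mathsf V(2T,s,a)\mapsto a$ |
>
> **Tables.** Let $K=Q+\lceil2Q|\mathcal S|/\delta\rceil$. Name the states by a uniformly random injection $\mathcal S\to[K]$. Write each rule as a table on names, and put $0$ in every entry that matches no rule. Return the tables.

## 6 Related Work

Many estimators improve on the SF estimator by using the structure of the graph. Straight-through and Gumbel relaxations accept bias (Bengio et al., 2013; Jang et al., 2017; Maddison et al., 2017). REBAR and RELAX turn relaxations into control variates (Tucker et al., 2017; Grathwohl et al., 2018), and Weber et al. (2019) develop critics for general graphs. Shekhovtsov et al. (2020) and Young (2022) exploit the structure of binary networks. Arya et al. (2022, 2026) and Lew et al. (2023) derive estimators by transforming programs. Our bounds are worst-case statements and are consistent with the gains these methods achieve on particular models.

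Lower bounds that grow with the dimension are classical when only function values are available (Dani et al., 2007; Shamir, 2013; Duchi et al., 2015). Our arguments about rollouts use the same standard tools. The new step is their transfer to algorithms that can inspect the graph. Bolte et al. (2023) prove hardness results for nonsmooth deterministic differentiation. Kedlaya and Umans (2011) note that the transposition principle, the linear case of the Baur–Strassen theorem, does not directly apply to non-algebraic algorithms. We know of no earlier proof that a factor $n$ is necessary for an estimator that is given a graph with $n$ fair binary actions.

The compiler draws on cryptography. Random names for intermediate values come from garbled circuits (Yao, 1986), and our analysis of them follows Shoup (1997). Binding each value to an identifier of the whole input is an idea from obfuscation with stateless hardware tokens (Goyal et al., 2010), which is the closest construction that we know. Theorem 1 needs no trusted hardware and charges $T$ reads for each evaluation. It is consistent with the impossibility of black-box obfuscation (Barak et al., 2001; Canetti et al., 2015), because the compiled graph grows with the reader's budget.

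Theorem 3 applies the lifting theorem of Chattopadhyay et al. (2021). Theorem 4 combines puzzles in the spirit of Merkle (1978) with salting and a multi-instance argument (Coretti et al., 2018; Chung et al., 2020). Theorem 5 uses the fact that a linear combination of puzzles can be solved as a single puzzle, which also underlies homomorphic time-lock puzzles (Malavolta and Thyagarajan, 2019).

## 7 Conclusion

For smooth computations, access to the graph removes the factor $n$ from the cost of a gradient. For discrete stochastic computations it does not, and the estimator of Schulman et al. is optimal in the worst case. This is unconditional for table graphs, and it holds up to logarithms for circuits relative to a random oracle. For ordinary circuits, we obtain only a factor $N^{1/4-o(1)}$, and only under an assumption about discrete logarithms. Proving the full factor $n$ there under a standard assumption remains open.

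## A Proofs

### Theorem 1

The compiled graph has $2T+3n+3\le5T$ nodes. Each table has at most $2(K+1)^2$ entries, and $W$, $|\mathcal S|$ and $K$ are polynomial in the stated parameters.

**Part (a).** On input $(u,x)$, put $h_0=u$, $h_i=\pi_{i,x_i}(h_{i-1})$ and $s=h_n$. The nodes $\mathrm{fwd}_i$, $\mathrm{back}_i$ and $\mathrm{val}_i$ hold the names of $\mathsf F(i,h_i)$, $\mathsf B(i-1,h_{i-1},s)$ and $\mathsf V(i,s,x_i)$. Hence the output is the cost of $G$ on $x$ when each node $v_j$ is computed by $\phi_{j,s}$. This proves the claim for deterministic nodes.

For fixed $x$, the map $u\mapsto s$ is a bijection. So $\bar c_{\tilde G}(x)$ is the average of $W$ independent rollouts of $G$ at $x$. By Hoeffding's inequality and a union bound over $x$, part (a) fails with probability at most $2^{n+1}e^{-W\delta^2/2}\le\delta$.

**Part (b).** We proceed in four steps.

*Step 1: names cannot be guessed.* Call a state, and its name, *revealed* once a read has returned that name. Call a read *legal* if every argument in a name position is revealed. Consider the modified experiment in which all illegal reads return $0$.

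The two experiments agree unless, in some illegal read, the first unrevealed argument is the name of a state. In the modified experiment, condition on $\pi$, $\phi$ and the history. The names of the unrevealed states then form a uniform injection into the unrevealed elements of $[K]$. Each illegal read therefore hits a name with probability at most $|\mathcal S|/(K-Q)$. The experiments differ with probability at most $Q|\mathcal S|/(K-Q)\le\delta/2$.

From now on, we use the modified experiment. We may draw each name when its state is first revealed, uniformly among the unused names.

*Step 2: the hash does not collide.* Sample the permutations lazily. A legal read needs at most one value $\pi_{i,b}(h)$, and only when $\mathsf F(i-1,h)$ is among its arguments. A *collision* occurs if a newly sampled value $\pi_{i,b}(h)$ equals an earlier sampled value of $\pi_{i,-b}$. Each new value is uniform on at least $W-Q$ points. Thus a collision occurs with probability at most $Q^2/(W-Q)\le\delta/2$.

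Before the first collision, the sampled values form a forest with roots $\mathsf F(0,u)$. Each vertex $\mathsf F(i,h)$ of the forest has a unique path $(u,b_1,\dots,b_i)$ from a root.

*Step 3: each session has one input.* We claim that the following holds before the first collision. If a $\mathsf B$ or $\mathsf V$ state with session $s$ is revealed, then so is $\mathsf F(n,s)$. Writing $(u,x)$ for the path to $\mathsf F(n,s)$:

- if $\mathsf B(i,h,s)$ is revealed, then $\mathsf F(i,h)$ lies on that path;
- if $\mathsf V(j,s,a)$ is revealed, then $a$ is the value of $v_j$ on input $x$ under the functions $\phi_{\cdot,s}$.

The proof is by induction on the reads. A read of $\mathrm{back}_i$ or $\mathrm{val}_i$, with $i\le n$, matches its rule only if $(\mathsf F(i-1,h),b)$ is an edge into the vertex at depth $i$ of the path. The forest has exactly one such edge. Hence $\mathsf F(i-1,h)$ lies on the path and $b=x_i$. A read of $\mathrm{val}_j$, with $j>n$, matches its rule only if both arguments have the same session, and it then applies $\phi_{j,s}$. This proves the claim.

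*Step 4: the simulator.* Give each revealed state a *descriptor*:

$$(\mathsf F;u,b_1,\dots,b_i),\qquad(\mathsf B,i;u,x),\qquad\text{or}\qquad(\mathsf V,j;u,x).$$

By Steps 2 and 3, before a collision, two revealed states are equal exactly when their descriptors are equal. The descriptors of the name arguments, together with the action or seed argument, determine whether a legal read matches a rule. They also determine the descriptor of any state that it returns.

The simulator runs the algorithm and keeps track of descriptors only. It gives each new descriptor a uniform unused name, and it returns $0$ on illegal or unmatched reads. When $\mathrm{out}$ is first read at $(\mathsf V,2T;u,x)$, it makes a rollout of $G$ at $x$ and returns the cost. It returns the same value if that read is repeated.

Before a collision, distinct pairs $(u,x)$ have distinct sessions. In the modified experiment we may therefore draw fresh functions $\phi_{\cdot,s}$ for each new pair. These functions affect the transcript only through $\mathrm{out}$, where they produce an independent rollout. So the simulator and the modified experiment can be coupled to agree until a collision. Together with Step 1, this bounds the total variation distance by $\delta$.

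Finally, revealing $(\mathsf V,2T;u,x)$ requires revealing $(\mathsf V,j;u,x)$ for all $T<j\le2T$. That takes $T$ reads, and different pairs $(u,x)$ need different reads. The simulator thus makes at most $Q/T$ rollouts. ∎

In the proofs of Theorem 2 and Corollaries 2 and 3, we draw $\sigma$ uniformly and pad the relevant example with copy nodes to $T_0=\lfloor T/5\rfloor$ nodes. This is possible because $T_0\ge3n$. The compiled graph has at most $T$ nodes. Since $T_0\ge T/6$, any $Q$ reads can be simulated with at most $6Q/T$ rollouts.

### Theorem 2

Compile (E1) with $\gamma=7\varepsilon$, $\delta=\varepsilon/6$ and $Q=\lfloor\kappa nT/\varepsilon^2\rfloor$.

Let $Y=\sum_ix_i$. By symmetry, the gradient of the uncompiled graph is $\gamma a\sigma$, where $a=\mathbb E|Y|/n$. Hölder's inequality gives

$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{n/3},$$

so $a^2\ge1/(3n)$.

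On the event in Theorem 1(a), inequality (1) shows that the compiled gradient is within $\delta$ of $\gamma a\sigma$. An $\varepsilon$-accurate output is then within $2\varepsilon$ of $\gamma a\sigma$. Its sign vector, with ties broken arbitrarily, differs from $\sigma$ in at most

$$\frac{4\varepsilon^2}{\gamma^2a^2}\le\frac{12n}{49}<\frac n4$$

coordinates. Let $E$ be the event that the signs of the output have at most $n/4$ errors.

The simulator makes at most $6\kappa n/\varepsilon^2\le n/(64\gamma^2)$ rollouts. Compare it with the null experiment in which every rollout returns a fair sign. A sign with mean $\mu$ has Kullback–Leibler divergence at most $\mu^2$ from a fair sign. By the chain rule, the joint laws of $\sigma$ and the transcript in the two experiments have divergence at most $n/64$.

In the null experiment, the output is independent of $\sigma$, so $E$ has probability at most $e^{-n/8}$. If $p$ is the probability of $E$ for the simulator, data processing gives

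$$\frac{pn}{8}-\ln2\le\frac n{64}.$$

Hence $p\le1/4$ for $n\ge50$. The original algorithm is $\varepsilon$-accurate with probability at most $1/4+2\delta\le1/3$. ∎

### Theorem 3

We use the following case of the lifting theorem of Chattopadhyay et al. (2021).

> There is a constant $C_0$ with the following property. Let $P$ be a search problem on $z\in\{0,1\}^m$, and let $b\ge C_0\log m$. Suppose that Alice holds $A_1,\dots,A_m\in\{0,1\}^b$, Bob holds $B_1,\dots,B_m\in\{0,1\}^b$, and $z_j=\langle A_j,B_j\rangle\bmod2$. A public-coin protocol that solves $P$ with error at most $1/3$ and $\ell$ bits of communication yields a randomized decision tree for $P$ with error at most $1/2$ and $O(\ell/b+1)$ queries.

Take the graphs of Theorem 2 for accuracy $2\varepsilon$, and write their tables as strings $z\in\{0,1\}^m$. Let $P$ ask for a point of a fixed, sufficiently fine finite grid that lies within $2\varepsilon$ of the gradient. Any answer is allowed if $z$ is not one of these graphs. By Theorem 2, a decision tree for $P$ with error at most $1/2$ needs $\Omega(nT/\varepsilon^2)$ queries.

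Let $b=\lceil C_0\log m\rceil$. Replace each output bit of each table by three nodes. The first two have the parents of the original node and look up the corresponding strings $A_j$ and $B_j$. The third computes their inner product modulo $2$. Further nodes concatenate the bits into the original word. The new graph has the same cost, $O(T\log m)$ nodes and size $\operatorname{poly}(m)$.

Each table of the new graph is known to Alice or to Bob. They can therefore simulate a local query with $O(\log m)$ bits of communication, using public coins for the estimator's randomness. They round its output to the grid. An estimator with $q$ local queries thus gives a decision tree with $O(q+1)$ queries, and $q=\Omega(nT/\varepsilon^2)$. ∎

### Theorem 4

*The circuit.* Take the distribution of Theorem 2 with $T=15n$, and let $Q=\lfloor15\kappa n^2/\varepsilon^2\rfloor$. Write the tables as $z\in\{0,1\}^m$. Choose $C$ large enough that $L\ge\max(m,Q)$. Put

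$$q=QL,\qquad r=q^2,\qquad\lambda=\lceil\log_2(12r(q+1))\rceil=O(\log L).$$

The side input is $d=(\rho,y)$, with a *salt* $\rho\in\{0,1\}^\lambda$ and a string $y\in\{0,1\}^m$. The circuit evaluates the table graph whose $j$th table bit is

$$z_j=y_j\oplus H(\rho,j,1)\oplus\dots\oplus H(\rho,j,L), \tag{2}$$

treating out-of-range entries as $0$. An evaluation needs $O(n\log L)$ table bits. Each needs a multiplexer of size $O(L)$ and $L$ oracle gates with $O(\log L)$ inputs. The total size is $O(nL\log^2L)$.

Since $q=\Omega(nN/(\varepsilon^2\log^2N))$, it suffices to rule out estimators of size at most $q$.

*One trial.* Fix such an estimator, independently of $H$. In a *trial*, we draw $z$ from the hard distribution, draw $\rho$ uniformly, define $y$ by (2), and run the estimator on $(\rho,y)$.

Suppose that $H(\rho,\cdot,\cdot)$ is uniform and independent of everything else. We can then simulate the trial exactly by reading $z$. Choose $y$ uniformly. Answer each new query $H(\rho,j,t)$ with a fair bit, unless it is the last of the $L$ queries for that $j$. In that case, read $z_j$ and answer so that (2) holds. The remaining values of $H$ are independent of $z$ and need no reads. This simulation makes at most $q/L=Q$ reads. By Theorem 2, the trial succeeds with probability at most $1/3$.

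*Many trials.* Run $r$ independent trials with the same $H$. Before each trial, condition on the earlier trials and on $H(\rho',\cdot,\cdot)$ for every salt $\rho'$ that they used or queried. There are at most $r(q+1)$ such salts, and $H$ remains uniform on the others. The new salt is one of the old ones with probability at most $1/12$. So each trial succeeds with conditional probability at most $5/12$.

Let $p(H)$ be the success probability of one trial given $H$. We have shown that $\mathbb E\,p(H)^r\le(5/12)^r$. By Markov's inequality,

$$\Pr[p(H)\ge2/3]\le(5/8)^r .$$

There are $2^{O(q\log q)}$ randomized oracle circuits of size at most $q$. Since $r=q^2$ and $q\ge L$, with probability at least $1-2^{-L}$ all of them have $p(H)<2/3$. Each then fails the required guarantee on some side input. ∎

### Corollary 1

Average $k=\lfloor4V/\varepsilon^2\rfloor+1$ independent runs, and stop if they attempt more than $4kR$ reads. By Markov's inequality, applied to the squared error and to the number of reads, the result is $\varepsilon$-accurate with probability at least $1/2$. Theorem 2 gives

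$$4R\left(\frac{4V}{\varepsilon^2}+1\right)\ge\frac{\kappa nT}{\varepsilon^2}.$$

Multiply by $\varepsilon^2$ and let $\varepsilon\to0$. ∎

### Corollary 2

Compile (E2) with $Q=kT$ and $\delta=1/n$. The cost is preserved exactly, so $g=\sigma/n$.

The simulator makes at most $6k$ rollouts, each with $n+1$ possible answers. Once its coins are fixed, its normalized output lies in a set $U$ of at most $(n+1)^{6k}$ unit vectors. For each unit vector $v$, the variable $\langle v,\sigma\rangle$ is sub-Gaussian with variance proxy $1$. Therefore

$$\mathbb E\max_{v\in U}\langle v,\sigma\rangle\le\sqrt{2\ln|U|}\le\sqrt{12k\ln(n+1)}.$$

Divide by $\|\sigma\|=\sqrt n$ and add $2\delta$ for the simulation error. ∎

### Corollary 3

*Lower bound.* Compile (E3) with $\gamma=2\varepsilon$, $\delta=\varepsilon/(20n)$ and $Q=\lfloor\kappa n^2T/\varepsilon^2\rfloor$. The uncompiled objective is $\gamma\langle\sigma,\theta\rangle/n$, and its minimum is $-\gamma$.

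Two random signs with means $\mu$ and $\mu'$ have divergence at most $(\mu-\mu')^2/(1-\mu'^2)$. Flipping $\sigma_i$ changes the mean of a rollout by $2\gamma/n$, and all means lie in $[-1/2,1/2]$. So each rollout contributes divergence at most $16\gamma^2/(3n^2)$.

The simulator makes at most $6\kappa n^2/\varepsilon^2$ rollouts. By Pinsker's inequality, flipping $\sigma_i$ changes its output distribution by at most $1/4$ in total variation. Hence $\mathbb E[\sigma_i\hat\theta_i]\ge-1/4$ for every $i$, and its expected excess cost is at least $3\gamma/4=3\varepsilon/2$.

The uncompiled excess lies in $[0,1]$. Passing from the simulator to the algorithm loses at most $\delta$, and restricting to the event in Theorem 1(a) loses at most another $\delta$. On that event, the compiled graph satisfies the promise, and its excess differs from the uncompiled excess by at most $2\delta$. Some graph that satisfies the promise therefore has expected excess at least $3\varepsilon/2-4\delta>\varepsilon$.

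*Upper bound.* Let $\ell$ be the linear part of the affine approximation. By (1), $\|g-\ell\|\le\delta$. Average $k=\lceil16n^2/\varepsilon^2\rceil$ SF estimates and set $\hat\theta=-\operatorname{sign}(\hat g)$. The expected excess is at most

$$2\,\mathbb E\|\hat g-\ell\|_1+2\delta\le2\sqrt n\left(\sqrt{n/k}+\delta\right)+2\delta\le\varepsilon. \qquad ∎$$

## B Cheap Gradients and Discrete Logarithms

### Proof of Theorem 5

We maintain an integer vector $\hat a$ and a power of two $A$ such that the residual $r=a-\hat a$ satisfies $\|r\|\le A$. Initially, $\hat a=0$ and $n^2\le A<2n^2$. The elements $\omega^{r_i}$ can be computed from the input and $\hat a$. We show how to halve $A$ whenever $A\ge2\sqrt n$.

*The circuit.* Put $R=16A$, $m=\lceil\sqrt{2R+1}\rceil=O(n)$ and $Y=\langle r,x\rangle$. On input $x$, the circuit computes

$$h=\prod_{i=1}^n(\omega^{r_i})^{x_i}=\omega^Y.$$

It then runs the baby-step giant-step method. It forms the lists $\omega^j$ and $h\,\omega^{R-im}$ for $0\le i,j<m$, and finds any match with a sorting network.

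We have $|Y|\le2n^{5/2}$, and the group order exceeds $n^4$. So a match means that $Y=-R+im+j$ as integers, and a match exists whenever $|Y|\le R$. The circuit can thus output

$$c(x)=\frac YR\,\mathbf 1\{|Y|\le R\}.$$

It has size $n^{1+o(1)}$ and can be constructed in that time.

*Its gradient.* Since $\mathbb E[Yx]=r$, inequality (1) gives

$$\|Rg-r\|^2\le\mathbb E\big[Y^2\,\mathbf 1\{|Y|>R\}\big]\le\frac{\mathbb EY^4}{R^2}\le\frac{3A^4}{256A^2}\le\left(\frac A8\right)^2.$$

*One round.* Run the assumed estimator $O(\log n)$ times. With probability at least $1-1/n$, more than half of the outputs are within $1/400$ of $g$. Choose an output $\hat g$ that is within $2/400$ of more than half of the outputs. Then $\|\hat g-g\|\le3/400$, so

$$\|R\hat g-r\|\le\frac{48A}{400}+\frac A8\le\frac A4.$$

Round $R\hat g$ to the nearest integer vector and add it to $\hat a$. Rounding adds an error of at most $\sqrt n/2\le A/4$. The new residual has norm at most $A/2$.

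After $O(\log n)$ rounds, $|r_i|<2\sqrt n$ for every $i$. We find each $r_i$ in a sorted list of $O(\sqrt n)$ powers of $\omega$. The total time is $n^{1+\alpha+o(1)}$, and the failure probability is $O((\log n)/n)$. ∎

### The generic bound

Yun (2015) proved the generic lower bound for multiple discrete logarithms over the full range. The following compression argument, in the style of Hhan (2024), covers intervals.

A generic algorithm only multiplies, inverts and compares group elements. Fix its coins, and suppose that it handles $q\ge n$ elements. The logarithm of each is a known affine function of $a$ modulo $p$. Go through the pairs of elements in order of creation. Record a pair if its elements are equal and the resulting equation does not follow from those already recorded.

At most $n$ pairs are recorded, and they determine every comparison and hence the output. The algorithm is therefore correct on at most

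$$\sum_{k\le n}\binom{q^2}{k}\le\left(\frac{eq^2}{n}\right)^n$$

inputs. There are at least $n^{3n/2}$ inputs, so a constant success probability requires $q=\Omega(n^{5/4})$.

## C Examples

**Variational inference and policy gradients.** The distribution in Section 2.1 is a mean-field family over $n$ binary latent variables. It is also an open-loop policy for $n$ binary decisions followed by a terminal cost. Our lower bounds apply to any method whose scope includes these cases with arbitrary table graphs as costs.

**Smooth, reparameterizable graphs.** The lower bounds do not require the stochastic nodes themselves to be discrete. Let $y_i=\theta_i+\xi_i$, with independent standard Gaussian $\xi_i$. Let $\varphi:\mathbb R\to[0,1]$ be smooth and even, equal to $0$ on $[-\frac1{2n},\frac1{2n}]$ and to $1$ outside $[-\frac1n,\frac1n]$. Given a table graph with cost $c(x,u)$, define

$$c'(y,u)=c(\operatorname{sign}y,u)\prod_{i=1}^n\varphi(y_i),$$

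with $c'=0$ if some $y_i=0$. This cost is bounded and infinitely differentiable in $y$, with bounded gradient, so the pathwise derivative estimator is unbiased. The signs and magnitudes of the $\xi_i$ are independent. Hence

$$\nabla_\theta\,\mathbb E[c']\Big|_{\theta=0}=\mathbb E[c'(\xi,u)\,\xi]=\beta g,\qquad \beta=\mathbb E\big[|\xi_1|\varphi(\xi_1)\big]\,\big(\mathbb E\varphi(\xi_1)\big)^{n-1}\ge\tfrac13 .$$

The constant $\beta$ does not depend on the tables. An $\varepsilon$-accurate estimate for the smooth graph thus gives a $3\varepsilon$-accurate estimate of $g$. By Theorem 2, for $\varepsilon\le1/21$ it requires $\Omega(nT/\varepsilon^2)$ reads in the worst case, however the pathwise and score function estimators are combined.
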